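\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Long-run social optimum of finite mean field games: stationary, two-periodic or arbitrary symbolic dynamics for nondegenerate analytic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long-run average social cost of discrete time finite state mean field games. The transition cost is fixed and may depend on the strategies in all states, while the interaction through the state distribution is arbitrary. We assume that the one-step social cost is an analytic function of the flow of agents, with conditions of convexity, interiority and nondegeneracy. Then exactly one of three cases occurs. In the first, a stationary path is optimal for every interaction. In the second, period two is always sufficient and sometimes necessary. In the third, every subshift, slowed down by a fixed factor, is the optimal dynamics of some smooth monotone interaction; in particular, the optimum can be chaotic and strictly better than every periodic path. For linear transition costs with an entropy penalty, the case is determined explicitly by the cost matrix. With at least three states, every other separable penalty that is analytic, steep and of positive second derivative leads to the third case, unless the cost matrix is additive or the weight of the penalty lies in a discrete set. Two examples illustrate the classification.
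\end{abstract}

\end{frontmatter}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe a large population of identical agents, each of whom feels the others only through their distribution. Gomes, Mohr and Souza \cite{GMS} introduced the version with discrete time and finitely many states, now called finite MFGs. Under monotonicity and concavity assumptions, they showed that equilibria over long horizons approach a stationary solution.

Niu, Huang, Ren, Yao and Zhang \cite{Niu} took up the cooperative problem for finite MFGs, with transition costs that depend on the strategies in all states. They gave conditions for existence and uniqueness of finite horizon solutions, and of stationary solutions in the undiscounted infinite horizon. In their system, each step is optimized with the future individual costs held fixed. This leaves open the question behind the search for stationary solutions. When the total social cost is minimized over a long horizon, should the population come to rest, and if not, what can it do instead?

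Earlier work gives sufficient conditions and counterexamples. B\"auerle \cite{Bauerle} studies average reward mean field Markov decision processes, and reduces them to a static problem when the reward depends only on the distribution. In continuous time, Masoero \cite{Masoero} constructs examples whose long-run value is strictly below the stationary one, and notes that the minimal optimal motions must then be periodic or chaotic; see also \cite{CM}. Cirant and Nurbekyan \cite{CN} find periodic equilibria, which need not be minimizers. Expanding dynamics is realized in \cite{SDJ} by iterating a response to a frozen distribution, which is not a social optimum problem. Outside MFGs, complicated optimal motions are known to occur when the whole cost may be designed \cite{BM,Mane}, or when a complicated dynamical system is given beforehand \cite{Jenkinson}.

Our problem differs in two respects. The cost of moving is prescribed, and only the interaction, a function of the current distribution, is free. Also, we classify the costs instead of constructing particular ones. The main contributions are the following.

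(1) Under the regularity, convexity and nondegeneracy assumptions (A1)--(A3), there are exactly three types of transition cost (Theorem 4.2). For type I a stationary path is always optimal. For type II period two is always sufficient and sometimes necessary. For type III every subshift, slowed down by a fixed factor, is the optimal dynamics of a smooth, strongly monotone interaction. Thus, if period two is insufficient for one interaction, then all symbolic dynamics occur for others. This resembles the theorem of Li and Yorke \cite{LY}, although here the interaction varies.

(2) For linear costs with an entropy penalty, we determine the type explicitly, for any number of states and without a nondegeneracy assumption (Theorem 5.1).

(3) Among separable penalties satisfying the analyticity, convexity and steepness assumption (A4), the entropy is exceptional. With at least three states and a cost matrix that is not additive, every other penalty gives type III for all weights outside a discrete set. This holds even for a symmetric cost matrix (Theorem 5.2).

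The statements about types I and II in (1) rest on standard arguments. The substance of (1) is that every remaining cost supports arbitrary symbolic dynamics. The interactions that produce it are built for the purpose, and we do not claim that they are generic.

Section 2 formulates the problem. Section 3 collects properties of the one-step cost and of optimal paths. Section 4 proves the trichotomy, and Section 5 makes it explicit for penalized linear costs. Section 6 contains two examples, and Section 7 concludes.

\section{The long-run social optimum problem of finite MFGs}

Let $\mathcal S=\{1,\dots,s\}$ with $s\ge2$. Let $\PP\subset\RR^s$ be the probability simplex, $\PP^\circ$ its relative interior, and $V=\{\xi\in\RR^s:\sum_i\xi_i=0\}$ its tangent space. Vectors are columns, and gradients on $\PP^\circ$ are taken in $V$. A strategy at time $n$ is a stochastic matrix $P^n$, and the distribution evolves by $m^{n+1}=(P^n)^\top m^n$.

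An agent moving from $i$ to $j$ pays $c_{ij}(m,P)+f_i(m)$. We call $c$ the \emph{transition cost} and the continuous map $f:\PP\to\RR^s$ the \emph{interaction}. With a terminal cost $G\in\RR^s$, the social cost over $N$ steps is, as in \cite{Niu},
\begin{equation}\label{total}
\sum_{n=0}^{N-1}\big(J(m^n,P^n)+F(m^n)\big)+G\cdot m^N,
\end{equation}
where $J(m,P)=\sum_{i,j}c_{ij}(m,P)m_iP_{ij}$ and $F(m)=m\cdot f(m)$. Every continuous function $F$ arises in this way, from
\begin{equation}\label{mono}
f_i(m)=m_i-|m|^2+F(m).
\end{equation}
This $f$ is as smooth as $F$. It is strongly monotone, since $(f(m)-f(m'))\cdot(m-m')=|m-m'|^2$. We therefore also refer to $F$ as the interaction.

The \emph{flow} of a pair $(m,P)$ is the matrix $\rho_{ij}=m_iP_{ij}$. The following assumption is in force throughout. Its first part says that the strategy in an empty state has no effect.

\textbf{(A1)} $J$ depends only on the flow, and $J(\rho)$ is continuous on the nonnegative matrices of total mass one.

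Let $\mathcal C(x,y)$ be the set of flows with row sums $x$ and column sums $y$. It contains $xy^\top$, so any distribution can be reached in one step. Put
\begin{equation}\label{L}
L(x,y)=\min_{\rho\in\mathcal C(x,y)}J(\rho),\qquad L_F(x,y)=L(x,y)+F(x).
\end{equation}
Minimizing \eqref{total} over strategies amounts to minimizing $\sum_{n<N}L_F(m^n,m^{n+1})+G\cdot m^N$ over \emph{paths} $(m^n)$ in $\PP$.

\textbf{Definition 2.1.} The long-run social cost is
\[
\lambda(F)=\inf_{(m^n)}\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}L_F(m^n,m^{n+1}).
\]
A path is \emph{socially optimal} if its averages converge to $\lambda(F)$. We write $\lambda_k(F)$ for the minimum of the average cost over paths with $m^{n+k}=m^n$ for all $n$.

Prescribing $m^0$ does not change $\lambda(F)$. Clearly $\lambda\le\lambda_k\le\lambda_1$, and all these values are $1$-Lipschitz in $F$ for the uniform norm. By \cite[Proposition 5.1]{Niu}, the critical value of a stationary solution in the sense of that paper is the social cost of one stationary step. It is therefore at least $\lambda_1(F)$.

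We describe optimal dynamics through a subsolution, as is usual in weak KAM theory.

\textbf{Definition 2.2.} A nonempty set $\mathcal O\subset\PP^{\ZZ}$ is a \emph{turnpike} for $F$ if there are a constant $\lambda$ and a continuous function $W$ on $\PP$ such that
\begin{equation}\label{E}
E(x,y):=L_F(x,y)-\lambda+W(y)-W(x)\ge0\qquad(x,y\in\PP),
\end{equation}
and $\mathcal O$ is the set of all sequences with $E(m^n,m^{n+1})=0$ for every $n\in\ZZ$.

A turnpike is compact in the product topology and invariant under the shift $\sigma$. Proposition 3.1 below explains the name.

A \emph{subshift} is a nonempty closed set $\Sigma\subset\{1,\dots,r\}^{\ZZ}$ with $\sigma\Sigma=\Sigma$, where $r\ge1$ is arbitrary. Its \emph{tower of height $q$} is $\Sigma\times\{0,\dots,q-1\}$ with the map that sends $(\omega,k)$ to $(\omega,k+1)$ for $k<q-1$, and $(\omega,q-1)$ to $(\sigma\omega,0)$. This is the subshift slowed down by the factor $q$.

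\textbf{Definition 2.3.} A transition cost is \emph{universal} if there is an integer $q$ with the following property. For every subshift $\Sigma$, some $C^\infty$ interaction has a turnpike on which the shift is topologically conjugate to the tower of height $q$ over $\Sigma$.

\textbf{Definition 2.4.} A transition cost is \emph{dissipative} if there is a continuous $\phi$ with
\begin{equation}\label{diss}
L(x,y)-L(x,x)\ge\phi(y)-\phi(x)\qquad(x,y\in\PP).
\end{equation}
It is \emph{reversible} if there is a continuous $\phi$ with
\begin{equation}\label{rev}
L(x,y)-L(y,x)=\phi(y)-\phi(x)\qquad(x,y\in\PP).
\end{equation}
It has \emph{type I} if it is dissipative, \emph{type II} if it is reversible and not dissipative, and \emph{type III} otherwise.

Condition \eqref{diss} is a dissipation inequality of the kind used in economic model predictive control \cite{AAR}.

\section{Properties of the one-step cost and of optimal paths}

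\subsection{The one-step cost}

We use the following regularity assumption.

\textbf{(A2)} $J$ is real analytic on the flows with positive entries. For $x,y\in\PP^\circ$, the Hessian of $J$ along $\mathcal C(x,y)$ is positive definite at positive flows, and the minimum in \eqref{L} is attained at a positive flow.

\textbf{Lemma 3.1.} $L$ is continuous on $\PP\times\PP$. Under (A2), it is real analytic on $\PP^\circ\times\PP^\circ$.

\textbf{Proof.} Given $x,x'\in\PP$, there is a stochastic matrix $Q_1$ that carries $x$ to $x'$ and moves only the mass $\frac12\|x-x'\|_1$. Choose $Q_2$ likewise for $y,y'$. The map $\rho\mapsto Q_1^\top\rho Q_2$ sends $\mathcal C(x,y)$ into $\mathcal C(x',y')$ and changes $\rho$ by at most $\|x-x'\|_1+\|y-y'\|_1$ in $\ell^1$. Since $J$ is uniformly continuous, $L$ is continuous.

For the second claim, write $\rho=xy^\top+Z$, where $Z$ has zero row and column sums. By (A2), the minimizer is the unique critical point in $Z$, and it is nondegenerate. The analytic implicit function theorem applies. $\hfill\square$

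Under (A2), define linear maps $B(x,y):V\to V$, for $x,y\in\PP^\circ$, by
\[
\langle B(x,y)\xi,\eta\rangle=-\partial_t\partial_{t'}L(x+t\xi,y+t'\eta)\big|_{t=t'=0}.
\]
The corresponding map for the reversed cost $L(y,x)$ is $B(y,x)^\top$. Our nondegeneracy assumption excludes costs that are essentially one-dimensional. It requires $s\ge3$.

\textbf{(A3)} Either $B(x,y)$ has rank at least two at some point, or $B(m,m)$ is not symmetric for some $m$.

\textbf{Lemma 3.2.} (1) Under (A2), if the cost is dissipative or reversible, then $B(m,m)$ is symmetric for every $m\in\PP^\circ$.

(2) A reversible cost is dissipative if and only if
\[
\Delta(x,y):=L(x,y)+L(y,x)-L(x,x)-L(y,y)\ge0\qquad(x,y\in\PP).
\]

\textbf{Proof.} (1) Condition \eqref{rev} gives $B(x,y)=B(y,x)^\top$. Condition \eqref{diss} gives
\[
L(y,y)-L(y,x)\le\phi(y)-\phi(x)\le L(x,y)-L(x,x).
\]
Hence $\phi$ is differentiable on $\PP^\circ$, with $\nabla\phi(m)=\nabla_2L(m,m)$. The Jacobian of this field is $\nabla^2_{22}L(m,m)-B(m,m)$, and it must be symmetric.

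(2) Adding \eqref{diss} at $(x,y)$ and $(y,x)$ gives $\Delta\ge0$. The converse follows because, under \eqref{rev},
\[
2\big(L(x,y)-L(x,x)\big)=\Delta(x,y)+\big(\phi(y)+L(y,y)\big)-\big(\phi(x)+L(x,x)\big).
\]
$\hfill\square$

\subsection{Optimal paths}

Fix a turnpike $\mathcal O$, an integer $l\ge0$ and $\delta>0$. Call $n\in[l,N-l]$ a \emph{bad time} of a path $(m^0,\dots,m^N)$ if no element of $\mathcal O$ is within $\delta$ of the path at all of the times $n-l,\dots,n+l$. The following facts are standard consequences of \eqref{E}.

\textbf{Proposition 3.1.} Let $\mathcal O$ be a turnpike for $F$.

(1) The constant in \eqref{E} is $\lambda(F)$. Every element of $\mathcal O$ is socially optimal, and each of its finite pieces has the least cost among paths with the same length and endpoints.

(2) A shift-invariant probability measure on $\PP^{\ZZ}$ minimizes the mean of $L_F(m^0,m^1)$ if and only if it is carried by $\mathcal O$. A periodic path is socially optimal if and only if it lies in $\mathcal O$.

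(3) For fixed $G$, the number of bad times of a minimizer of \eqref{total} is bounded independently of $N$ and of the prescribed initial distribution. A socially optimal path has $o(N)$ bad times up to time $N$.

\textbf{Proof.} For every path,
\begin{equation}\label{tele}
\sum_{n<N}L_F(m^n,m^{n+1})=N\lambda+W(m^0)-W(m^N)+\sum_{n<N}E(m^n,m^{n+1}).
\end{equation}
This gives (1). Under an invariant measure, the mean of $L_F$ is $\lambda$ plus the mean of $E$. The compact set $\mathcal O$ carries an invariant measure, so (2) follows.

By compactness, there are $l'>l$ and $\kappa>0$ such that $n\in[l',N-l']$ is not bad if $E<\kappa$ on all steps between $n-l'$ and $n+l'$. Hence the number of bad times is at most $2l'\big(1+\kappa^{-1}\sum_{n<N}E(m^n,m^{n+1})\big)$. By \eqref{tele}, the last sum is $o(N)$ along a socially optimal path. For a minimizer of \eqref{total} it is bounded, by comparison with a path that joins $\mathcal O$ at the first step. $\hfill\square$

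\section{The trichotomy for the social optimum of finite MFGs}

The link between type III and universality is a finite configuration of distributions.

\textbf{Definition 4.1.} Distinct points $z_k\in\PP^\circ$, indexed by $k\in\ZZ/q\ZZ$, form a \emph{strict cycle} of length $q$ if there are numbers $w_k$ such that
\begin{equation}\label{strict}
L(z_{k-1},z_k)+w_k<L(z_{k-1},z_l)+w_l\qquad\text{whenever } l\ne k.
\end{equation}

This property persists under small changes of the points.

\subsection{Strict cycles of length at least three give universality}

\textbf{Theorem 4.1.} Suppose that (A1)--(A3) hold. If there is a strict cycle of length $q\ge3$, then the cost is universal, with this $q$.

We shall design a continuation cost $W$ near the cycle so that the return map of $x\mapsto\operatorname{argmin}(L(x,\cdot)+W)$ has a horseshoe. The interaction is then read off from the Bellman equation.

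\textbf{Proof.} Fix a subshift $\Sigma\subset\{1,\dots,r\}^{\ZZ}$ and put $\Lambda=4\pi(r+1)$.

\textbf{(1) General position.} Write $B_k=B(z_{k-1},z_k)$. We may assume that
\begin{equation}\label{generic}
B_k\ne0\ \text{ for all }k,\qquad \dim\big(\operatorname{ran}B_0+\operatorname{ran}B_1^\top\big)\ge2 .
\end{equation}
Indeed, by (A3) each of these conditions holds at some point of $(\PP^\circ)^q$. For the last one, note that if the ranges of $B(m,m)$ and its transpose lie in one line, then $B(m,m)$ is symmetric. By analyticity each condition holds on a dense open set, so a small change of the cycle achieves all of them.

Choose $v_1,\dots,v_{q-1}\in V$ such that
\[
b=\prod_{k=2}^{q-1}\langle B_kv_{k-1},v_k\rangle\ne0,
\]
and such that $B_0v_{q-1}$ and $B_1^\top v_1$ are linearly independent. By \eqref{generic}, each requirement excludes only a proper algebraic set. Here we use $q\ge3$, which makes $v_1$ and $v_{q-1}$ separate variables. Put $\xi=bB_0v_{q-1}$ and $\zeta=B_1^\top v_1$.

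\textbf{(2) A model return map.} Complete $\xi,\zeta$ to a basis of $V$, and let $p_1,p_2,\dots$ be the coordinates of $p\in V$ in this basis. For $\tau\ge0$ and $1\le k\le q-1$, define
\[
Y_0(p)=\Lambda\Big(\sin p_1\sin p_2+\sum_ip_i^2\Big),\qquad
Y_k(p)=\frac12\langle v_k,p\rangle^2+\frac\tau2|p|^2 .
\]
For $\tau>0$, all these functions have Hessians bounded above and below by positive constants. Put
\[
T_k=\nabla Y_k\circ B_k,\qquad R_\tau=T_0\circ T_{q-1}\circ\cdots\circ T_1 .
\]
For $\tau=0$ we get $R_0(x)=\nabla Y_0(\langle\zeta,x\rangle\xi)$. Describe $x\in V$ by $t=\langle\zeta,x\rangle$ and by its orthogonal projection $u$ on $\zeta^\perp$. Since $\langle\nabla Y_0(t\xi),\zeta\rangle=\Lambda\sin t$, in these coordinates
\[
R_0(t,u)=(\Lambda\sin t,\ \gamma(t))
\]
for a smooth curve $\gamma$ in $\zeta^\perp$.

\textbf{(3) A horseshoe that survives perturbation.} We use a contraction on sequences, in the manner of Aubry and Abramovici \cite{AA}. Let $\ell\ge1$ bound $|\gamma|$ and $|\gamma'|$ on $[0,\Lambda/2]$, and use the norm $\max(|t|,|u|/(2\ell))$. Consider the disjoint convex sets
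\[
\mathcal K_a=\{(t,u):|t-2\pi a|\le\pi/6,\ |u|\le2\ell\},\qquad a=1,\dots,r,
\]
and their union $\mathcal K$. There is an open neighbourhood $\mathcal N$ of $R_0$ in $C^1(\mathcal K)$ whose elements have the form $R=R_0+(\varphi,\psi)$, where $\varphi$ and $\psi$ are bounded by $\frac12$ and are $\frac12$-Lipschitz on each $\mathcal K_a$.

Let $R\in\mathcal N$ and $\omega\in\{1,\dots,r\}^{\ZZ}$. A sequence $(t_n,u_n)\in\mathcal K_{\omega_n}$, $n\in\ZZ$, is an orbit of $R$ if and only if it is fixed by the map
\[
t_n'=2\pi\omega_n+\arcsin\frac{t_{n+1}-\varphi(t_n,u_n)}{\Lambda},\qquad
u_n'=\gamma(t_{n-1})+\psi(t_{n-1},u_{n-1}).
\]
The argument of $\arcsin$ lies in $[-\frac12,\frac12]$, and $|u_n'|\le2\ell$. So this map sends $\prod_n\mathcal K_{\omega_n}$ into itself. Its Lipschitz constant for the supremum norm is at most
\[
\max\Big(\frac{\sqrt3}{\Lambda},\ \frac{\ell+1/2}{2\ell}\Big)\le\frac34 .
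\]
Thus there is exactly one orbit with itinerary $\omega$. Let $\chi(\omega)$ be its point at time $0$. Then $R\circ\chi=\chi\circ\sigma$. The map above couples only neighbouring indices, so itineraries that agree on $[-N,N]$ have images at distance $O((3/4)^N)$. Hence $\chi$ is continuous.

From now on, fix $\tau>0$ so small that $R_\tau\in\mathcal N$.

\textbf{(4) The continuation cost.} Let $X_k$ be the Legendre transform of $Y_k$. It is smooth and uniformly convex, and $T_k(x)$ is the unique minimizer of $y\mapsto X_k(y)-\langle B_kx,y\rangle$. Choose closed balls $Q_0,\dots,Q_{q-1}$ in $V$ with $\mathcal K\subset\operatorname{int}Q_0$ and $T_k(Q_{k-1})\subset\operatorname{int}Q_k$ for $1\le k\le q-1$. Choose a closed ball $Q$ whose interior contains all the $Q_k$ and $T_0(Q_{q-1})$.

For small $\delta>0$, the balls $z_k+\delta Q$ are disjoint and lie in $\PP^\circ$. On their union $\mathcal D$, define
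\[
W(z_k+\delta y)=w_k+L(z_{k-1},z_k)-L(z_{k-1},z_k+\delta y)+\delta^2X_k(y).
\]
For $x,y\in Q$ we then have
\begin{equation}\label{zoom}
\begin{split}
&L(z_{k-1}+\delta x,z_k+\delta y)+W(z_k+\delta y)\\
&\qquad=w_k+L(z_{k-1}+\delta x,z_k)+\delta^2\big(X_k(y)-b_k^\delta(x,y)\big),
\end{split}
\end{equation}
where
\[
b_k^\delta(x,y)=\int_0^1\!\!\int_0^1\big\langle B(z_{k-1}+\delta tx,\ z_k+\delta t'y)\,x,\ y\big\rangle\,dt\,dt' .
\]
As $\delta\to0$, $b_k^\delta$ tends to $\langle B_kx,y\rangle$ in $C^2(Q\times Q)$. So for small $\delta$ and $x\in Q_{k-1}$, the function $X_k-b_k^\delta(x,\cdot)$ is uniformly convex on $Q$, and its unique minimizer $T_k^\delta(x)$ is interior. By the implicit function theorem, $T_k^\delta$ is smooth and tends to $T_k$ in $C^1(Q_{k-1})$. Moreover, for $x\in z_{k-1}+\delta Q$ and $y\in z_l+\delta Q$, the quantity $L(x,y)+W(y)$ tends uniformly to $L(z_{k-1},z_l)+w_l$.

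Put $\mathcal A=\bigcup_k(z_k+\delta Q_k)$. By \eqref{strict} and \eqref{zoom}, we can fix $\delta$ with the following two properties.

(a) For every $x\in\mathcal A$, the function $L(x,\cdot)+W$ has a unique minimizer $T(x)$ on $\mathcal D$. It lies in $\operatorname{int}\mathcal D$, and $T(z_{k-1}+\delta x')=z_k+\delta T_k^\delta(x')$ for $x'\in Q_{k-1}$.

(b) $T_k^\delta(Q_{k-1})\subset\operatorname{int}Q_k$ for $1\le k\le q-1$, and the map $R=T_0^\delta\circ T_{q-1}^\delta\circ\cdots\circ T_1^\delta$ belongs to $\mathcal N$.

Extend $W$ continuously to $\PP$. The function $L(x,y)+W(y)-L(x,Tx)-W(Tx)$ is positive on the compact set $\mathcal A\times\partial\mathcal D$. It is therefore positive whenever $x\in\mathcal A$ and $y$ is within some fixed distance of $\partial\mathcal D$. Add to $W$ a large multiple of $\operatorname{dist}(\cdot,\mathcal D)$. Then, for every $x\in\mathcal A$, the point $T(x)$ is the unique minimizer of $L(x,\cdot)+W$ on all of $\PP$.

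\textbf{(5) The interaction.} Let $\chi$ be the coding of step (3) for the map $R$ in (b), and put
\[
\Omega=\{T^k(z_0+\delta\chi(\omega)):\ \omega\in\Sigma,\ 0\le k<q\}.
\]
This is a compact subset of $\operatorname{int}\mathcal A$, and $T(\Omega)=\Omega$. The function
\[
F_0(x)=W(x)-\min_{y\in\PP}\big(L(x,y)+W(y)\big)
\]
is continuous on $\PP$. On $\operatorname{int}\mathcal A$ it equals $W(x)-L(x,Tx)-W(Tx)$, so it is smooth there. Take a smooth $\alpha:\PP\to[0,1]$ that has compact support in $\operatorname{int}\mathcal A$ and equals $1$ on $\Omega$. Take a smooth $\beta\ge0$ whose zero set is $\Omega$. Then
\[
F=\alpha F_0+(1-\alpha)\max F_0+\beta
\]
is $C^\infty$ on $\PP$, and $F\ge F_0$ with equality exactly on $\Omega$. With $\lambda=0$, the function in \eqref{E} is
\[
E(x,y)=\big[F(x)-F_0(x)\big]+\Big[L(x,y)+W(y)-\min_{y'}\big(L(x,y')+W(y')\big)\Big].
\]
It is nonnegative, and it vanishes exactly when $x\in\Omega$ and $y=T(x)$. So the set $\mathcal O$ of two-sided orbits of $T$ in $\Omega$ is a turnpike for $F$.

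\textbf{(6) The conjugacy.} To a point $(\omega,k)$ of the tower, associate the sequence
\[
m^{jq+i-k}=T^i\big(z_0+\delta\chi(\sigma^j\omega)\big),\qquad j\in\ZZ,\ 0\le i<q .
\]
This defines a continuous map into $\mathcal O$ that intertwines the tower map with the shift. It is injective, because the balls $z_k+\delta Q$ are disjoint and so are the sets $\mathcal K_a$.

To see that it is onto, take an element of $\mathcal O$. It visits the $q$ balls cyclically. Its successive visits to $z_0+\delta Q$ are points $z_0+\delta\chi(\omega^{(j)})$ with $\omega^{(j)}\in\Sigma$, $j\in\ZZ$. The points $\chi(\omega^{(j)})$ form an orbit of $R$ in $\mathcal K$, with some itinerary $\omega$. Following this orbit forward from time $j$ gives $\omega_{j+n}=\omega_n^{(j)}$ for $n\ge0$. Thus $\sigma^{-j}\omega^{(j)}\to\omega$ as $j\to-\infty$, and so $\omega\in\Sigma$. By the uniqueness in step (3), the given element is the image of some $(\omega,k)$. A continuous bijection of compact metric spaces is a homeomorphism. $\hfill\square$

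\subsection{Existence of strict cycles}

The first lemma uses Rockafellar's construction of a potential \cite{Rockafellar} and the usual theory of minimum mean cycles. Put $S(x,y)=L(x,y)-L(x,x)$.

\textbf{Lemma 4.1.} If the cost is not dissipative, there is a strict cycle of length at least two along which the sum of $S$ is negative.

\textbf{Proof.} Suppose that $S$ has a nonnegative sum along every closed chain of points. Fix $x_0$, and let $\phi(y)$ be the infimum of the sums of $S$ along chains from $x_0$ to $y$. Then $\phi(y)\ge-S(y,x_0)$, so $\phi$ is finite. It is continuous because $S$ is uniformly continuous. It also satisfies $\phi(y)\le\phi(x)+S(x,y)$, which is \eqref{diss}.

Hence some closed chain has a negative sum. By continuity, we may take its points in $\PP^\circ$. In the complete directed graph on these finitely many points, with loops, let $\mu<0$ be the least mean of $S$ along a cycle. Shortest path distances for the weights $S-\mu$ give a function $w$ with
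\[
S(x,y)-\mu+w(y)-w(x)\ge0
\]
on all edges. A cycle has mean $\mu$ if and only if equality holds on all its edges. Choose a shortest such cycle $(z_k)$. Its points are distinct. Equality on an edge $(z_{k-1},z_l)$ with $l\ne k$ would produce a shorter one, so \eqref{strict} holds. The length is at least two, since $S(x,x)=0>\mu$. $\hfill\square$

The second lemma shows that only reversibility can prevent cycles of length two from doubling.

\textbf{Lemma 4.2.} Suppose that (A1)--(A3) hold and that there is a strict cycle of length two. Then either there is a strict cycle of length four, or the cost is reversible.

\textbf{Proof.} The set $\mathcal U$ of pairs $(x,y)$ that form a strict cycle is open and nonempty. For $(x,y)\in\mathcal U$ and $\xi,\eta\in V$, put
\[
\beta_1=\langle B(x,y)\xi,\eta\rangle,\qquad\beta_2=\langle B(y,x)^\top\xi,\eta\rangle .
\]

\textbf{(1) Suppose that $\beta_1\beta_2<0$ for some choice.} Changing the sign of $\xi$ if necessary, we have $\beta_1>0>\beta_2$. Let $w_x,w_y$ be weights for the cycle $(x,y)$. For $a,b\in\{+1,-1\}$, put $x_a=x+a\delta\xi$ and $y_b=y+b\delta\eta$, with weights
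\[
w(y_b)=w_y+L(x,y)-L(x,y_b),\qquad w(x_a)=w_x+L(y,x)-L(y,x_a).
\]
Taylor's formula gives
\[
\begin{split}
L(x_a,y_b)+w(y_b)&=w_y+L(x_a,y)-ab\,\delta^2\beta_1+O(\delta^3),\\
L(y_b,x_a)+w(x_a)&=w_x+L(y_b,x)-ab\,\delta^2\beta_2+O(\delta^3).
\end{split}
\]
Let $\delta>0$ be small. Since $(x,y)$ is strict, the best successor of $x_a$ among the four points is one of $y_{\pm1}$, and by the first formula it is $y_a$. Likewise, the unique best successor of $y_b$ is $x_{-b}$. So $x_{+1},y_{+1},x_{-1},y_{-1}$ is a strict cycle.

\textbf{(2) Suppose that $\beta_1\beta_2\ge0$ for all choices.} Fix $(x,y)\in\mathcal U$ with $B(x,y)\ne0$. Two linear forms whose product is nonnegative are linearly dependent. Hence, on a product of balls where $\beta_1\ne0$, the ratio $\beta_2/\beta_1$ depends neither on $\xi$ nor on $\eta$. It follows that
\begin{equation}\label{prop}
B(y,x)^\top=\kappa(x,y)B(x,y),\qquad\kappa(x,y)\ge0 .
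\end{equation}
In particular, $B(x,y)$ and $B(y,x)^\top$ are linearly dependent on $\mathcal U$, and by analyticity they are so everywhere. If some $B(m,m)$ is not symmetric, it is therefore antisymmetric and nonzero, so its rank is at least two. Thus, in both cases of (A3), $B$ has rank at least two at some point, and hence on a dense open set.

Take a ball in $\mathcal U$ on which the rank is at least two. There $\kappa$ is analytic. In affine coordinates, with $\check L(x,y)=L(y,x)$, equation \eqref{prop} reads $\check L_{x_iy_j}=\kappa L_{x_iy_j}$. The symmetry of third derivatives gives
\[
\kappa_{y_k}L_{x_iy_j}=\kappa_{y_j}L_{x_iy_k}\qquad\text{for all }i,j,k.
\]
If $\nabla_y\kappa\ne0$, every row of $(L_{x_iy_j})$ is a multiple of $\nabla_y\kappa$, contrary to the rank condition. So $\nabla_y\kappa=0$, and in the same way $\nabla_x\kappa=0$.

By analyticity, \eqref{prop} now holds on all of $\PP^\circ\times\PP^\circ$ with a constant $\kappa\ge0$. Applying it twice gives $\kappa^2=1$, so $\kappa=1$. The mixed derivatives of $L-\check L$ therefore vanish, and $L-\check L$ is a function of $x$ plus a function of $y$. It vanishes on the diagonal, so \eqref{rev} holds on $\PP^\circ\times\PP^\circ$ with $\phi(y)=L(x_0,y)-L(y,x_0)$, for any fixed $x_0\in\PP^\circ$. It extends to the boundary by continuity. $\hfill\square$

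\subsection{The three types}

\textbf{Theorem 4.2.} Suppose that (A1) holds.

(1) If the cost has type I, then $\lambda(F)=\lambda_1(F)$ for every continuous $F$.

(2) If the cost has type II, then $\lambda(F)=\lambda_2(F)$ for every continuous $F$, and $\lambda(F)<\lambda_1(F)$ for some polynomial $F$.

(3) If the cost has type III and (A2) and (A3) hold, then it is universal.

\textbf{Proof.} (1) By \eqref{diss}, $L_F(x,y)\ge\lambda_1(F)+\phi(y)-\phi(x)$. Sum this along a path.

(2) Put $\tilde\phi=(\phi-F)/2$. By \eqref{rev},
\[
L_F(x,y)=\tfrac12\big(L_F(x,y)+L_F(y,x)\big)+\tilde\phi(y)-\tilde\phi(x)\ge\lambda_2(F)+\tilde\phi(y)-\tilde\phi(x).
\]
Summing gives $\lambda(F)=\lambda_2(F)$. For $F(x)=-L(x,x)$ we have $\lambda_1(F)=0$, while $\lambda(F)<0$ by Lemma 4.1. The strict inequality persists for polynomials uniformly close to $F$.

(3) By Lemmas 4.1 and 4.2, there is a strict cycle of length at least three. Apply Theorem 4.1. $\hfill\square$

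In particular, under (A1)--(A3), a single continuous $F$ with $\lambda(F)<\lambda_2(F)$ makes the cost universal. The next corollary shows that the three conclusions of Theorem 4.2 exclude one another.

\textbf{Corollary 4.1.} Let the cost be universal, with height $q$.

(1) Take any ergodic invertible measure-preserving transformation of finite entropy on a nonatomic standard probability space. There is a $C^\infty$ interaction whose minimizing invariant measure is unique and is isomorphic to the tower of height $q$ over this transformation. For this interaction, $\lambda(F)<\lambda_k(F)$ for every $k$.

(2) For every $k$ there is a polynomial interaction for which no path of period at most $k$ is socially optimal.

In both cases the interaction $f$ can be taken strongly monotone.

\textbf{Proof.} By Krieger's theorem \cite{Krieger}, a transformation as in (1) is isomorphic to a uniquely ergodic subshift on a finite alphabet. Apply Definition 2.3 and Proposition 3.1(2) to this subshift. The minimizing measure has no atoms, so no periodic path is optimal. Since $\lambda_k$ is attained, $\lambda<\lambda_k$. Statement (2) follows by uniform approximation, and the last assertion follows from \eqref{mono}. $\hfill\square$

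For instance, the unique optimal regime, observed once in each round of $q$ steps, can be isomorphic to fair coin tossing, although the distribution evolves deterministically.

\section{Explicit classification for penalized linear costs}

We now consider the transition costs
\begin{equation}\label{pen}
c_{ij}(m,P)=a_{ij}+\varepsilon g(P_{ij}),
\end{equation}
where $a$ is a real matrix and $\varepsilon>0$. The choice $g=\ln$ is the entropy penalty of \cite{GMS}. General $g$ correspond to the additive perturbed utilities of \cite{FIS}. We assume the following.

\textbf{(A4)} The function $\theta(p)=pg(p)$ extends continuously to $[0,1]$ with $\theta(0)=0$. It is real analytic on $(0,1)$, with $\theta''>0$ and $\theta'(0+)=-\infty$.

Here $J=\sum_{i,j}\big(a_{ij}\rho_{ij}+\varepsilon m_i\theta(\rho_{ij}/m_i)\big)$, and (A1) and (A2) hold. For positivity of the minimizer, note that mixing a flow that has a zero entry with $xy^\top$ lowers $J$ at an infinite rate.

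We call $a$ \emph{additive} if $a_{ij}=\alpha_i+\beta_j$ for some $\alpha,\beta\in\RR^s$. We call it \emph{balanced} if it satisfies Kolmogorov's cycle condition
\[
a_{ij}+a_{jk}+a_{ki}=a_{ik}+a_{kj}+a_{ji}\qquad(i,j,k\in\mathcal S).
\]
Equivalently, $a_{ij}=\bar a_{ij}+\alpha_j-\alpha_i$ for some $\alpha$, where $\bar a=(a+a^\top)/2$. We call $g$ \emph{logarithmic} if $g=\kappa\ln+\kappa'$ with constants $\kappa>0$ and $\kappa'$.

For $u\in\RR^s$, let $p(u)$ maximize $u\cdot p-\sum_j\theta(p_j)$ over $\PP$. It is the point of $\PP^\circ$ at which $\theta'(p_j)-u_j$ does not depend on $j$. The map $p$ is analytic, is unchanged when a constant is added to $u$, and is a diffeomorphism from $V$ onto $\PP^\circ$. Its Jacobian is
\begin{equation}\label{jac}
D_{jk}(u)=w_j\delta_{jk}-\frac{w_jw_k}{\sum_lw_l},\qquad w_j=\frac1{\theta''(p_j(u))},
\end{equation}
which is symmetric and positive definite on $V$.

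Let $a_i$ be the $i$-th row of $a$. For $t\in\RR$, let $P^t(u)$ be the stochastic matrix with rows $p(u-ta_i)$, and let $\mu^t(u)$ be its invariant distribution. Both are analytic in $(t,u)$.

\textbf{Lemma 5.1.} Suppose that (A4) holds, and let $t=1/\varepsilon$. Then either the cost \eqref{pen} has type III and is universal, or both of the following hold.

(1) For every $u$, the matrices $P=P^t(u)$ and $A=\sum_i\mu_i^t(u)D(u-ta_i)$ satisfy $P^\top A=AP$.

(2) $u\mapsto\mu^t(u)$ is a gradient field on $\RR^s$.

\textbf{Proof.} If some $B(m,m)$ is not symmetric, then (A3) holds. The cost then has type III by Lemma 3.2 and is universal by Theorem 4.2. So suppose that every $B(m,m)$ is symmetric.

For $x\in\PP^\circ$ and $u\in V$, the strategy $P^t(u)$ minimizes $J(x,P)-\varepsilon u\cdot P^\top x$. Hence
\[
\nabla_2L\big(x,P^t(u)^\top x\big)=\varepsilon u .
\]
Differentiate in $u$ and in $x$, at $x=m=\mu^t(u)$. As maps on $V$, this gives $\nabla_{22}^2L\,A=\varepsilon I$ and $B=\nabla_{22}^2L\,P^\top$. So $B(m,m)=\varepsilon A^{-1}P^\top$, and $P^\top A$ is symmetric on $V$. This matrix annihilates constants and has its range in $V$, which gives (1).

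Differentiating $\mu^t=(P^t)^\top\mu^t$ gives $(I-P^\top)\,\partial_u\mu^t=A$. On $V$, the Jacobian $\partial_u\mu^t$ is therefore the inverse of the symmetric map $A^{-1}-A^{-1}P^\top$. It also annihilates constants, so it is symmetric on $\RR^s$. This gives (2). $\hfill\square$

\subsection{The entropy penalty}

\textbf{Theorem 5.1.} Let $s\ge2$, $g=\ln$ and $K_{ij}=\exp(-\bar a_{ij}/\varepsilon)$.

(1) If $a$ is balanced and $K$ is positive semidefinite, the cost \eqref{pen} has type I.

(2) If $a$ is balanced and $K$ is not positive semidefinite, it has type II.

(3) If $a$ is not balanced, it has type III and is universal.

The inequality behind (1) is the nonnegativity of the Sinkhorn divergence, due to Feydy et al. \cite{Feydy}. We include its short proof, since the same formula gives (2).

\textbf{Proof.} Let $a$ be balanced. Then
\[
L(x,y)=\varepsilon O(x,y)-\varepsilon\sum_ix_i\ln x_i+\alpha\cdot(y-x),\quad
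O(x,y)=\min_{\rho\in\mathcal C(x,y)}\sum_{i,j}\rho_{ij}\ln\frac{\rho_{ij}}{K_{ij}} .
\]
Since $O$ is symmetric, the cost is reversible. By Lemma 3.2, its type is decided by the sign of $\Delta/\varepsilon=2O(x,y)-O(x,x)-O(y,y)$. For positive vectors $b,d$, nonnegativity of relative entropy gives
\begin{equation}\label{gibbs}
O(x,y)\ge x\cdot\ln b+y\cdot\ln d-\ln(b^\top Kd),
\end{equation}
with equality if $x,y$ are the marginals of the flow $b_iK_{ij}d_j/(b^\top Kd)$.

(1) Let $x,y\in\PP^\circ$. The optimal flow for $O(x,x)$ is positive and, by uniqueness, symmetric. By the Lagrange conditions it equals $b_iK_{ij}b_j$ for some positive $b$. Thus $b^\top Kb=1$ and $O(x,x)=2x\cdot\ln b$. Define $d$ from $y$ in the same way. By \eqref{gibbs} and the Cauchy--Schwarz inequality, $\Delta/\varepsilon\ge-2\ln(b^\top Kd)\ge0$. This extends to the boundary by continuity.

(2) Take $v$ with $v^\top Kv<0$. The form $K$ is indefinite on the plane spanned by $v$ and $\mathbf 1=(1,\dots,1)^\top$. So for small $\delta>0$, the positive vectors $b=\mathbf 1+\delta v$ and $d=\mathbf 1-\delta v$ have a negative Gram determinant. Choose $x,y$ giving equality in \eqref{gibbs}. Applying \eqref{gibbs} also to $O(x,x)$ and $O(y,y)$, we get
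\[
\frac{\Delta(x,y)}\varepsilon\le\ln\frac{(b^\top Kb)(d^\top Kd)}{(b^\top Kd)^2}<0 .
\]

(3) By Lemma 5.1, it suffices to show that $P^\top A=AP$ forces $a$ to be balanced. Here $w_j=p_j$ in \eqref{jac}. With $m=\mu^t(u)$ and $M=\operatorname{diag}(m)$, this gives $A=M-P^\top MP$. The antisymmetric matrix $Z=MP-P^\top M$ satisfies
\[
Z-P^\top ZP=AP-P^\top A=0 .
\]
Hence $Z=(P^k)^\top ZP^k$ for all powers $k$. Since $P^k\to\mathbf 1m^\top$ and $\mathbf 1^\top Z\mathbf 1=0$, we get $Z=0$. Thus $m_iP_{ij}=m_jP_{ji}$, and so $P_{ij}P_{jk}P_{ki}=P_{ik}P_{kj}P_{ji}$. Row $i$ of $P$ is proportional to $(e^{u_j-a_{ij}/\varepsilon})_j$, so $a$ is balanced. $\hfill\square$

\subsection{Other penalties}

\textbf{Theorem 5.2.} Let $s\ge3$, suppose that (A4) holds, and suppose that $g$ is not logarithmic.

(1) If $a$ is additive, the cost \eqref{pen} has type I for every $\varepsilon>0$.

(2) If $a$ is not additive, the cost \eqref{pen} has type III and is universal for every $\varepsilon>0$ outside a set that is finite or is a sequence tending to zero.

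\textbf{Proof.} If $a_{ij}=\alpha_i+\beta_j$, Jensen's inequality shows that the flow $xy^\top$ is optimal. So $L(x,y)=\alpha\cdot x+\beta\cdot y+\varepsilon\sum_j\theta(y_j)$, and \eqref{diss} holds with equality. This proves the first statement.

Let $\mathcal T$ be the set of $t\in\RR$ for which $\mu^t$ is a gradient field. It is the common zero set of a family of analytic functions of $t$. So either $\mathcal T=\RR$, or $\mathcal T$ has no accumulation point in $\RR$. In the latter case, Lemma 5.1 gives the second statement. We assume that $\mathcal T=\RR$ and that $a$ is not additive, and we show that $g$ is logarithmic.

Three facts about limits will be used. First, if some coordinates of $u$ tend to $-\infty$ and the others are fixed, then $p(u)$ tends to the maximizer of the same problem on the face of the remaining states. This holds because $\theta$ is continuous and strictly convex. Second, the invariant distribution is continuous at any stochastic matrix that has only one. Third, a continuous bounded pointwise limit of gradient fields is a gradient field, because integrals around loops pass to the limit.

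\textbf{(1) The matrix $a$ is balanced.} Differentiating $\mu^t=\sum_i\mu_i^t\,p(u-ta_i)$ at $t=0$ gives $\partial_t\mu^t|_{t=0}=-D(u)a^\top p(u)$. This is a gradient field. Changing variables from $u$ to $p$, the form $\sum_{i,j}a_{ij}p_i\,dp_j$ is closed on $\PP^\circ$. So $\xi^\top a\eta=\eta^\top a\xi$ for all $\xi,\eta\in V$. Taking $\xi=e_i-e_k$ and $\eta=e_j-e_k$, where $(e_i)$ is the standard basis, shows that $a$ is balanced.

\textbf{(2) Reduction to three states.} Put $d_{ij}=a_{ij}+a_{ji}-a_{ii}-a_{jj}$. A balanced matrix with all $d_{ij}=0$ is additive, so we may assume that $d_{12}\ne0$. Let $u_k\to-\infty$ for all $k>3$. The gradient property passes, for every $t$, to the model on the states $1,2,3$.

Choose $\gamma\in\RR^3$ with $\gamma_i+\gamma_j=d_{ij}$ for $i\ne j$. Then $\gamma\ne0$, and $(a_{ij}+\gamma_i\delta_{ij})_{i,j\le3}$ is additive. After a translation of $u$, the rows of the transition matrix are $p(u+t\gamma_ie_i)$.

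Since $t$ ranges over $\RR$, we may multiply $\gamma$ by any nonzero number, and we may relabel the states. We can thus arrange that
\[
\gamma_1=-1,\qquad\gamma_2\le1,\qquad\gamma_3<1 .
\]
Indeed, scale an entry of largest modulus to $-1$, put it first, and order the others so that $\gamma_3\le\gamma_2$. The only bad outcome is $(-1,1,1)$, which becomes $(-1,1,-1)$ after a change of sign and a relabelling.

\textbf{(3) A functional equation.} Replace $u$ by $u+te_1$ and let $t\to+\infty$. Writing $p=p(u)$, the transition matrix tends to
\[
\begin{pmatrix}p_1&p_2&p_3\\ h&1-h&0\\ 1&0&0\end{pmatrix}.
\]
If $\gamma_2<1$, then $h\equiv1$. If $\gamma_2=1$, then $h\in(0,1)$ is determined by $\theta'(h)-\theta'(1-h)=u_1-u_2$. The invariant distribution $\mu$ is proportional to $(1,\ p_2/h,\ p_3)$, and it is a gradient field. With $h'=\partial h/\partial u_2$, the identity $\partial\mu_2/\partial u_3=\partial\mu_3/\partial u_2$ becomes
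\[
(1-h+p_3-p_2)D_{23}-p_2D_{33}+p_3D_{22}=p_2p_3\,\frac{h'}h .
\]
By \eqref{jac}, this is
\begin{equation}\label{func}
w_1(p_3w_2-p_2w_3)-(1-h)w_2w_3=(w_1+w_2+w_3)\,p_2p_3\,\frac{h'}h .
\end{equation}
Let $\nu(x)$ be the constant multiple of $1/(x\theta''(x))$ with $\nu(1/2)=1$. It is positive and analytic on $(0,1)$.

\textbf{(4) The function $\nu$ is constant.} If $h\equiv1$, then \eqref{func} says that $\nu(p_2)=\nu(p_3)$ whenever $p_2+p_3<1$. So $\nu$ is constant.

In the other case, take $p=(x,x,1-2x)$ with $0<x<1/2$. Then $u_1=u_2$, $h=1/2$ and $h'/h=-1/\theta''(1/2)$. Equation \eqref{func} reduces to
\begin{equation}\label{func2}
2x\big(\nu(x)+1\big)\big(\nu(x)-\nu(1-2x)\big)=\nu(1-2x)\big(\nu(x)-1\big).
\end{equation}
At $x=1/3$ this gives $\nu(1/3)=1$. If $\nu$ were not constant, then $\nu-1$ would vanish at $1/3$ to some finite order $k\ge1$. Comparing the terms of order $k$ in \eqref{func2} would give $\frac43\big(1-(-2)^k\big)=1$, which is impossible.

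So $\theta''(x)=\kappa/x$ for some $\kappa>0$. Since $\theta(0)=0$, the function $g$ is logarithmic. $\hfill\square$

\textbf{Corollary 5.1.} Let $s\ge3$ and suppose that (A4) holds. For the cost \eqref{pen}, a stationary path is socially optimal for every continuous interaction and every $\varepsilon>0$ if and only if one of the following holds:

(1) $a$ is additive;

(2) $g$ is logarithmic and $a_{ij}=\alpha_i+\beta_j+|X_i-X_j|^2$ for some points $X_1,\dots,X_s$ of a Euclidean space.

\textbf{Proof.} If $g$ is not logarithmic, use Theorems 4.2 and 5.2 and Corollary 4.1. If $g$ is logarithmic, Theorem 5.1 shows in the same way that the property holds exactly when $a$ is balanced and $(e^{-t\bar a_{ij}})$ is positive semidefinite for all $t>0$. By Schoenberg's theorem \cite{Schoenberg}, the latter condition holds if and only if $\bar a_{ij}-(\bar a_{ii}+\bar a_{jj})/2$ is a matrix of squared Euclidean distances. $\hfill\square$

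\section{Examples}

Example 1 is a cost of type I that couples the strategies of different states. Example 2 displays all three types.

\subsection{Example 1}

For any $s\ge2$, let
\[
c_{ij}(m,P)=\sum_{k\ne i}m_kP_{kj}+2\ln P_{ij}.
\]
With $s=2$ and $f_i(m)=m_i$, this is the example used in \cite[Section 6.2]{Niu} to illustrate stationary solutions. We show that it has type I for every $s$.

Put $\psi(z)=2z\ln z-z^2$, which is strictly convex on $[0,1]$. Then
\[
L(x,y)=|y|^2-2\sum_ix_i\ln x_i+O(x,y),\qquad O(x,y)=\min_{\rho\in\mathcal C(x,y)}\sum_{i,j}\psi(\rho_{ij}).
\]
Since $O$ is symmetric, the cost is reversible. Let $\psi^*(t)=\max_{0\le z\le1}(tz-\psi(z))$. For $t<0$, the maximizer $z=(\psi^*)'(t)$ solves $ze^{-z}=e^{t/2-1}$. Lagrange inversion gives
\[
z=\sum_{n\ge1}\frac{n^{n-1}}{n!}e^{n(t/2-1)}.
\]
Integrating from $-\infty$, we obtain $\psi^*(t)=\sum_{n\ge1}b_ne^{nt/2}$ with all $b_n>0$.

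For $x\in\PP^\circ$, the optimal flow for $O(x,x)$ is positive and symmetric. So $\psi'(\rho_{ij})=\alpha_i+\alpha_j$ for some $\alpha$, and $\alpha_i<0$ because $\psi'<0$ on $(0,1)$. Thus $O(x,x)=2\alpha\cdot x-\sum_{i,j}\psi^*(\alpha_i+\alpha_j)$. Define $\beta$ from $y\in\PP^\circ$ in the same way. Young's inequality gives $O(x,y)\ge\alpha\cdot x+\beta\cdot y-\sum_{i,j}\psi^*(\alpha_i+\beta_j)$. Therefore
\[
\Delta(x,y)\ge\sum_{n\ge1}b_n\Big(\sum_ie^{n\alpha_i/2}-\sum_ie^{n\beta_i/2}\Big)^2\ge0 .
\]
By continuity, Lemma 3.2 and Theorem 4.2, some stationary path is socially optimal for every continuous interaction, convex or not.

\subsection{Example 2}

Place three states on a circle and consider the cost \eqref{pen} with
\[
a_{ii}=0,\qquad a_{i,i+1}=b_+,\qquad a_{i,i-1}=b_-\qquad(i\in\ZZ/3\ZZ).
\]
This matrix is balanced exactly when $b_+=b_-$, and additive exactly when $b_+=b_-=0$.

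Let $g=\ln$. If $b_+=b_-=b$, the eigenvalues of $K$ are $1+2e^{-b/\varepsilon}$ and $1-e^{-b/\varepsilon}$. By Theorem 5.1, the cost has type I for $b\ge0$ and type II for $b<0$. If $b_+\ne b_-$, however small the difference, it is universal. In that case the proofs of Lemma 5.1 and Theorem 5.1 show that some $B(m,m)$ is not symmetric. By the implicit function theorem, this persists when a small multiple of $\sum_{k\ne i}m_kP_{kj}$ is added to $c_{ij}$. Assumptions (A1) and (A2) also persist, so these coupled costs are universal too.

Now let $g(p)=-p^{-1/2}$, so that $\theta(p)=-\sqrt p$. By Theorem 5.2, even the plain switching cost $b_+=b_-=1$ is universal for all $\varepsilon$ outside a discrete set.

Finally, take one of the universal costs of the form \eqref{pen}, and an interaction \eqref{mono} given by Corollary 4.1(1). In each step, the optimal row for a given vector of future costs does not depend on $m$. The monotonicity condition used for uniqueness in \cite[Section 4.2]{Niu} then reduces to strong monotonicity of $f$, so it holds. Nevertheless, every stationary solution has critical value at least $\lambda_1(F)>\lambda(F)$, and no periodic path is socially optimal.

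\section{Conclusions}

Under (A1)--(A3), the transition cost of a finite MFG determines which long-run social optima are possible. Either stationary paths always suffice, or paths of period two are needed and always suffice, or every subshift occurs after a fixed slowing of time. For linear costs with an entropy penalty, the three cases are separated by Kolmogorov's cycle condition and by positive semidefiniteness of one matrix. For the other penalties in (A4), with at least three states and a cost matrix that is not additive, the third case holds outside a discrete set of weights. We do not know whether that set is always empty, and we have not classified the general costs for which (A3) fails.

\end{document}
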